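\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\oma}{\omega_{\mathrm{av}}}
\newcommand{\ores}{\omega_{\mathrm{res}}}
\newcommand{\omU}{\omega_{\mathcal{U}}}
\newcommand{\omR}{\omega_{\mathcal{R}}}
\newcommand{\kd}{\kappa_\delta}
\newcommand{\bF}{\nabla\mathbf{F}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Send}{\mathrm{Send}}
\newcommand{\sqnorm}[1]{\left\| #1 \right\|^2}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[ #1 \right]}
\allowdisplaybreaks

\title{MIRANA: Stochastic Variance-Reduced Optimization\\ with Similarity in Place of Smoothness}
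\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity of MURANA, the generic variance-reduced algorithm of Condat and Richt\'arik, is governed by the smoothness constant $L$ of the $M$ convex functions being averaged. We show that, up to logarithmic factors, $L$ can be replaced by a constant $\delta\leq L$ measuring how much their Hessians differ, in every term except the one due to uplink compression. Our MIrror RANdomized Algorithm (MIRANA) keeps the gradient estimator of MURANA and feeds it to a Bregman step with a new mirror map. With client sampling and a $\mu$-strongly convex objective, its accelerated version needs $\tilde{\mathcal{O}}\big((M+\sqrt{M\delta/\mu})\log(1/\epsilon)\big)$ exchanges with the clients. This is optimal up to logarithmic factors. To our knowledge, the best previous bound for non-quadratic functions had $M^{3/4}\sqrt{\delta/\mu}$ in place of $\sqrt{M\delta/\mu}$.
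\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}
\minimize_{x\in\mathbb{R}^d}\ \Phi(x)\eqdef R(x)+F(x),\qquad F\eqdef\frac{1}{M}\sum_{m=1}^M F_m,\label{eqpb}
\end{equation}
in which every $F_m$ is convex and $L$-smooth, $R$ is proper, closed and convex, and $\Phi$ is $\mu$-strongly convex, with $0<\mu\leq L$. We write $x^\star$ for the solution, $\Delta(x)\eqdef\Phi(x)-\Phi(x^\star)$ for the gap, and $\kappa\eqdef L/\mu$. The Bregman divergence of a differentiable function $f$ is $D_f(x',x)\eqdef f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. Node $m$ holds $F_m$, a master holds $R$, and the scarce resource is the access of the master to the nodes.

\subsection{Variance reduction with generic operators}

\citet{con22} model sampling, partial participation and compression by three unbiased stochastic operators: $\mathcal{C}$ estimates the gradient, $\mathcal{U}$ updates the control variates, and $\mathcal{R}$ broadcasts the model. By their main theorem, if $F$ is $\mu$-strongly convex, their algorithm MURANA reaches accuracy $\epsilon$ in
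\begin{equation}
\mathcal{O}\Big(\big(\kappa(1+\oma)(1+\omR)+\omU\big)\log(1/\epsilon)\Big)\label{eqmur}
\end{equation}
iterations, where $\oma$, $\omU$, $\omR$ are the variance parameters recalled in Section~\ref{secop}.

Better bounds are known in many cases. For $R=0$, \citet{gru23} turn the product of the variances into a sum. With uplink compression only, ADIANA \citep{li20} is accelerated, and optimal among linear-span methods \citep{he23b}. With compression in both directions, BiCoLoR \citep{con26} has the leading term
\begin{equation}
\sqrt{(1+\omU+\omR)(1+\oma+\omR)\kappa},\label{eqbic}
\end{equation}
and 2Direction \citep{tyu23} has a similar one. With one sampled function per iteration, Katyusha \citep{all17} has complexity $\mathcal{O}\big((M+\sqrt{M\kappa})\log(1/\epsilon)\big)$. All these bounds grow polynomially with $L$, even if the $F_m$ are almost equal.

\subsection{Similarity between the functions}

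We suppose that the master knows a \textbf{reference function} $G$ such that
\begin{equation}
G-F_m\ \text{ is convex and $\delta$-smooth, for every } m.\label{eqsim}
\end{equation}
This does not restrict the class of problems, since $G=\frac{L}{2}\|\cdot\|^2$ and $\delta=L$ always qualify. As $\delta$ can be increased at will, we take $\mu\leq\delta\leq L$ and set $\kd\eqdef\delta/\mu$. The case of interest is when the master holds one of the functions, say $F_1$, and every $\nabla F_m-\nabla F_1$ is $\frac{\delta}{2}$-Lipschitz. Then $G=F_1+\frac{\delta}{4}\|\cdot\|^2$ satisfies \eqref{eqsim}. This is the setting of statistical preconditioning \citep{sha14,hen20}, in which $\delta\ll L$ because the local datasets are large samples from one distribution. As is customary there, we count communication, and the subproblems that involve only $G$ and $R$ are solved exactly.

Let us omit the factor $\log(1/\epsilon)$. With full participation, $\mathcal{O}(M\sqrt{\kd})$ exchanges with the nodes suffice \citep{kov22}. With sampling, \citet{kha23}, up to logarithms, and \citet{lin23} obtain $M+M^{3/4}\sqrt{\kd}$, the order found by \citet{all18} for sums of nonconvex functions. They only need similarity in mean square over $m$, and \citet{lin23} prove that the exponent $\frac34$ is optimal under that weaker condition. \citet{byl24} combine similarity with uplink compression.

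To our knowledge, no better exponent is known under \eqref{eqsim}, except for quadratic functions, for which one can run Katyusha in the norm defined by $\nabla^2G$. The obstacle is the following. The noise of a variance-reduced estimator depends on the curvature along the whole segment between the anchor and the iterate, whereas a Bregman step with mirror map $G$ only sees the curvature near the iterate. Accordingly, the rate of Bregman-SAGA \citep{dra21} involves an additional gain function, which measures how fast the geometry varies.

\subsection{Contributions}

We remove this obstacle by \textbf{averaging the reference function along the segments that start at the anchor} (Proposition~\ref{propkey}). No regularity of the Hessians is needed. For arbitrary operators $\mathcal{C}$, $\mathcal{U}$, $\mathcal{R}$ and any regularizer, we improve \eqref{eqmur} to
\begin{equation}
\tilde{\mathcal{O}}\Big(\big(\tau+\sqrt{\tau\mathcal{K}}\big)\log(1/\epsilon)\Big),\qquad
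\tau\eqdef1+\omU+\omR,\qquad
\mathcal{K}\eqdef\frac{(1+\omR)\,\delta+\ores L}{\mu}.\label{eqmain}
\end{equation}
Here $\tilde{\mathcal{O}}$ hides powers of $\log(e\kappa)$, and $\ores\leq\oma$ is the part of the variance that is not due to sampling.

For $\delta=L$ and $\ores=\oma$, the term $\sqrt{\tau\mathcal{K}}$ is the known one in \eqref{eqbic}, so the novelty is the dependence on $\delta$. With pure sampling, $\ores=0$ and we get $M+\sqrt{M\kd}$. This gains a factor of up to $M^{1/4}$ over the bounds above and is optimal, both up to logarithms (Section~\ref{secsam}). We also show that, for linear-span methods, this gain is impossible without convexity of the $F_m$.

\section{Proposed framework: MIRANA}

\subsection{The stochastic operators}\label{secop}

For a tuple $\bv=(v_1,\ldots,v_M)$ of vectors of $\mathbb{R}^d$, let $\bar v$ be its mean and $|\bv|^2\eqdef\frac1M\sum_m\|v_m\|^2$. Let $\bF(x)\eqdef(\nabla F_m(x))_{m=1}^M$. The operators are those of \citet{con22}. We write $\mathcal{C}(\bv)\eqdef\frac1M\sum_m\mathcal{C}_m(v_m)$ and $\mathcal{U}(\bv)\eqdef(\mathcal{U}_m(v_m))_{m=1}^M$. Conditionally on everything that precedes a call,
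\begin{align*}
\Exp{\mathcal{C}(\bv)}&=\bar v,&\Exp{\|\mathcal{C}(\bv)-\bar v\|^2}&\leq\oma|\bv|^2,\\
\Exp{\mathcal{U}(\bv)}&=\bv,&\Exp{|\mathcal{U}(\bv)-\bv|^2}&\leq\omU|\bv|^2,\\
\Exp{\mathcal{R}(v)}&=v,&\Exp{\|\mathcal{R}(v)-v\|^2}&\leq\omR\|v\|^2.
\end{align*}
We measure complexity by the total number of calls. An iteration of MURANA makes three.

We say that $\mathcal{C}$ has \textbf{residual gain} $\ores$ if, for every call, there are random weights $\pi_m\geq0$ with $\sum_m\pi_m=1$ such that, with the same conditioning,
\begin{equation}
\Exp{\pi_m}=\frac1M,\qquad \Exp{\Big\|\mathcal{C}(\bv)-\sum_m\pi_mv_m\Big\|^2}\leq\ores|\bv|^2.\label{eqres}
\end{equation}
The weights appear only in the analysis. The choice $\pi_m=1/M$ shows that $\ores=\oma$ is always valid.

\begin{proposition}[Residual gain of sampling with compression]\label{propres}
Let $\Omega$ be a uniformly random set of $N$ nodes, and $\mathcal{C}(\bv)=\frac1N\sum_{m\in\Omega}\mathcal{Q}_m(v_m)$. Suppose that the $\mathcal{Q}_m$ are unbiased, independent of each other and of $\Omega$, and that $\Exp{\|\mathcal{Q}_m(v)-v\|^2}\leq\omega\|v\|^2$. Then \eqref{eqres} holds with $\ores=\omega/N$. In particular, $\ores=0$ without compression.
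\end{proposition}

\begin{proof}
Take $\pi_m=1/N$ on $\Omega$ and $0$ elsewhere. Given $\Omega$, the mean squared residual is at most $\frac{\omega}{N^2}\sum_{m\in\Omega}\|v_m\|^2$, whose expectation is $\frac\omega N|\bv|^2$.
\end{proof}

We use $\mathcal{R}$ and $\mathcal{U}$ through repeated compression of a residual, as in \citet{hua22,he23a}. Let $\beta\in(0,1)$, and let $n_{\mathcal{R}}$ be the least $n\geq1$ such that $\big(\frac{\omR}{1+\omR}\big)^n\leq\beta$. Given a shared estimate $a$ of a target $b$, the routine $\Send_{\mathcal{R}}(a,b)$ repeats $a\leftarrow a+\frac{1}{1+\omR}\mathcal{R}(b-a)$ a total of $n_{\mathcal{R}}$ times and returns $a$. Every repetition multiplies the mean squared error by at most $\frac{\omR}{1+\omR}$, so
\begin{equation}
\Exp{\|\Send_{\mathcal{R}}(a,b)-b\|^2}\leq\beta\|a-b\|^2.\label{eqsend}
\end{equation}
We have $n_{\mathcal{R}}\leq\lceil(1+\omR)\ln(1/\beta)\rceil$, and $n_{\mathcal{R}}=1$ if $\omR=0$. We define $n_{\mathcal{U}}$ and $\Send_{\mathcal{U}}$ on tuples in the same way, and \eqref{eqsend} holds for them in the norm $|\cdot|$.

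\subsection{The mirror map}

Set $t_0\eqdef1/(2\sqrt{\kd})\leq\frac12$ and $\varrho(t)\eqdef\min(t,1-t)$. Given an anchor $w$ and a center $c$ in $\mathbb{R}^d$, define
\begin{equation}
\phi_{w,c}(x)\eqdef D_G(x,c)+\int_{t_0}^{1-t_0}D_G\big(w+t(x-w),c\big)\frac{dt}{t^2\varrho(t)}+\frac\delta2\|x-w\|^2.\label{eqphi}
\end{equation}
The function $G=F_m+(G-F_m)$ is convex and smooth, so $\phi_{w,c}$ is nonnegative, smooth and $\delta$-strongly convex. The next inequality, proved in Appendix~\ref{appkey}, takes the place of the usual variance bound. It does not involve $L$.

\begin{proposition}[Sampling noise in the mirror geometry]\label{propkey}
Let $A$ be a convex combination of $F_1,\ldots,F_M$. Let $w,c,x,x'\in\mathbb{R}^d$, $\phi\eqdef\phi_{w,c}$ and $\xi\eqdef\nabla(A-F)(x)-\nabla(A-F)(w)$. Then, for every $\eta\in(0,1]$,
\begin{equation}
|\langle\xi,x'-x\rangle|\leq\eta\Big(D_A(w,x)+D_F(w,x)+\frac\mu4\|x-w\|^2\Big)+\frac3\eta D_\phi(x',x).\label{eqkey}
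\end{equation}
\end{proposition}

On the right-hand side, $A$ is evaluated only at $w$ and $x$. We can therefore take the expectation over a random $A$ even when $x'$ depends on it.

\subsection{Proposed algorithms: MIRANA and A-MIRANA}

The state consists of an anchor $w\in\operatorname{dom}R$ at the master, an approximate copy $\hat w$ known to all machines, and control variates $\bh$, of which the master only needs the mean. \textbf{MIRANA} repeats the epoch shown as Algorithm~\ref{alg1}, with
\begin{equation}
\gamma\eqdef\frac1{500},\quad K\eqdef\big\lceil10^5\kd\ln(e\kd)\big\rceil,\quad B\eqdef\max\Big(1,\Big\lceil\frac{\ores L}{\delta}\Big\rceil\Big),\quad\beta\eqdef\frac{10^{-7}}{\kappa^{2}}.\label{eqpar}
\end{equation}
The numerical constants have not been optimized. The organization in epochs is that of SVRG \citep{joh13,xia14}, and line 6 is a Bregman proximal gradient step \citep{bau17,lu18}. If $G=\frac L2\|\cdot\|^2$, the Hessian of $\phi$ is a constant multiple of the identity, and line 6 is the ordinary proximal step of MURANA.

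\begin{algorithm}[ht]
\caption{One epoch of MIRANA}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} regularizer $R$, modulus $\mu$, state $(w,\hat w,\bh)$
\STATE at master: $c\eqdef\argmin_x\big(R(x)+\langle\bar h,x\rangle+D_G(x,w)\big)$, \ $\phi\eqdef\phi_{w,c}$, \ $x^0\eqdef\argmin\phi$
\FOR{$k=0,\ldots,K-1$}
\STATE downlink: $\hat x^k\eqdef\Send_{\mathcal{R}}(\hat w,x^k)$
\STATE uplink: $g^k\eqdef\bar h\,+$ the average of $B$ calls $\mathcal{C}\big(\bF(\hat x^k)-\bh\big)$
\STATE at master: $x^{k+1}\eqdef\argmin_x\big(\gamma R(x)+\gamma\langle g^k,x\rangle+D_\phi(x,x^k)\big)$
\ENDFOR
\STATE $w^+\eqdef\frac1K\sum_{k=1}^Kx^k$, \ $\hat w^+\eqdef\Send_{\mathcal{R}}(\hat w,w^+)$, \ $\bh^+\eqdef\Send_{\mathcal{U}}\big(\bh,\bF(\hat w^+)\big)$
\STATE \textbf{output:} $(w^+,\hat w^+,\bh^+)$
\end{algorithmic}
\end{algorithm}

\textbf{A-MIRANA}, shown as Algorithm~\ref{alg2}, runs MIRANA inside an accelerated proximal point method. This outer loop is not new: it follows \citet{gul92,lin15,fro15}, in the implicit form of \citet{luo22}.

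\begin{algorithm}[ht]
\caption{A-MIRANA}\label{alg2}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\nu\in[4\mu,\delta]$, state $(w^0,\hat w^0,\bh^0)$
\STATE $\theta\eqdef1/(\sqrt{\nu/\mu}-1)$, \ $n\eqdef\lceil8\ln(52/\theta)\rceil$, \ $z^0\eqdef w^0$
\FOR{$j=0,1,\ldots$}
\STATE $y^j\eqdef\big((1+\theta)w^j+\theta z^j\big)/(1+2\theta)$
\STATE from $(w^j,\hat w^j,\bh^j)$, run $n$ epochs with regularizer $R+\frac{\nu-\mu}{2}\|\cdot-y^j\|^2$ and modulus $\nu$ (which replaces $\mu$ in \eqref{eqphi} and \eqref{eqpar}), to get $(w^{j+1},\hat w^{j+1},\bh^{j+1})$
\STATE $z^{j+1}\eqdef w^{j+1}+(w^{j+1}-w^j)/\theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}

The synchronization error of a state is
\begin{equation*}
S\eqdef L^2\|\hat w-w\|^2+|\bh-\bF(w)|^2.
\end{equation*}

\begin{theorem}[Linear convergence of MIRANA]\label{theo1}
Let $w^j$ and $S^j$ be the anchor and the synchronization error after $j$ epochs of MIRANA, and let
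\begin{equation*}
\Psi^j\eqdef\Delta(w^j)+\frac{1000}{\mu}S^j.
\end{equation*}
Then $\Exp{\Psi^j}\leq(3/4)^j\,\Psi^0$ for all $j\geq0$. An epoch makes $KB$ calls to $\mathcal{C}$, $(K+1)n_{\mathcal{R}}$ calls to $\mathcal{R}$ and $n_{\mathcal{U}}$ calls to $\mathcal{U}$.
\end{theorem}

\begin{theorem}[Linear convergence of A-MIRANA]\label{theo2}
In A-MIRANA, let
\begin{equation*}
W^j\eqdef\Delta(w^j)+\frac\mu2\|z^j-x^\star\|^2+\frac{1000}{\nu}S^j.
\end{equation*}
Then $\Exp{W^j}\leq(1-\theta/4)^j\,W^0$ for all $j\geq0$.
\end{theorem}

The proofs are in Appendices~\ref{app1} and~\ref{app2}. Note that $W^0\leq2\Psi^0$. With the initialization $\hat w^0=w^0$ and $\bh^0=\bF(w^0)$, we have $\Psi^0=\Delta(w^0)$.

\begin{corollary}\label{cor1}
Let $\tau$ and $\mathcal{K}$ be as in \eqref{eqmain}, and $\epsilon\in(0,\frac12]$. MIRANA finds $w$ with $\Exp{\Delta(w)}\leq\epsilon\Psi^0$ in $\tilde{\mathcal{O}}\big((\tau+\mathcal{K})\log(1/\epsilon)\big)$ calls. With suitable parameters, one of MIRANA and A-MIRANA does so in
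\begin{equation*}
\tilde{\mathcal{O}}\Big(\big(\tau+\sqrt{\tau\mathcal{K}}\big)\log(1/\epsilon)\Big)
\end{equation*}
calls. The hidden factors are $\mathcal{O}(\log^2(e\kappa))$ and $\mathcal{O}(\log^3(e\kappa))$, respectively.
\end{corollary}

\begin{proof}
By \eqref{eqpar}, an epoch with modulus $\nu\in[\mu,\delta]$ makes $\mathcal{O}\big((\tau+\mathcal{K}\mu/\nu)\log^2(e\kappa)\big)$ calls. The case $\nu=\mu$ gives the first claim.

For the second, we may assume $\ores\leq\omU$, because otherwise the mean of the output of $\mathcal{U}$ can serve as $\mathcal{C}$. We replace $\delta$ by $\max(\delta,\ores L/\tau)\leq L$. This at most doubles $\mathcal{K}$ and ensures that $\nu\eqdef\mathcal{K}\mu/(2\tau)\leq\delta$. If $\nu<4\mu$, then $\mathcal{K}<8\tau$ and the first claim suffices. If $\nu\geq4\mu$, A-MIRANA needs $\mathcal{O}\big(\sqrt{\nu/\mu}\,\log(e\kappa)\log(1/\epsilon)\big)$ epochs, each making $\mathcal{O}(\tau\log^2(e\kappa))$ calls.
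\end{proof}

\section{Particular case: sampling}\label{secsam}

We turn to the setting of SAGA and L-SVRG. In one \textbf{exchange}, the master sends a point to one node and receives the gradient of its function there. We let $\mathcal{C}$ sample one node uniformly, and we take $\mathcal{R}$ and $\mathcal{U}$ equal to the identity. A step then costs one exchange, and a call to $\mathcal{U}$ costs $M$.

\begin{theorem}[Complexity with client sampling]\label{theo3}
Let $\epsilon\in(0,\frac12]$. MIRANA finds $w$ with $\Exp{\Delta(w)}\leq\epsilon\Delta(w^0)$ in $\mathcal{O}\big((M+\kd\log(e\kd))\log(1/\epsilon)\big)$ exchanges. One of MIRANA and A-MIRANA does so in
\begin{equation}
\mathcal{O}\Big(\big(M+\sqrt{M\kd}\,\log^{3/2}(e\kd)\big)\log(1/\epsilon)\Big)\label{eqfs}
\end{equation}
exchanges. Neither the algorithms nor the bounds depend on $L$.
\end{theorem}

\begin{proof}
We have $B=n_{\mathcal{R}}=n_{\mathcal{U}}=1$, and one initial pass gives $S^0=0$. An epoch costs $M+K$ exchanges, so the first claim follows from Theorem~\ref{theo1}. Set $\nu\eqdef\delta\ln(eM)/M\leq\delta$. If $\nu<4\mu$, then $\kd\log(e\kd)=\mathcal{O}(M)$ and the first claim implies \eqref{eqfs}. If $\nu\geq4\mu$, then $\log(eM)=\mathcal{O}(\log(e\kd))$, and an epoch with modulus $\nu$ costs $\mathcal{O}(M)$ exchanges. By Theorem~\ref{theo2}, $\mathcal{O}\big(\sqrt{\nu/\mu}\,\log(e\kd)\log(1/\epsilon)\big)$ such epochs suffice.
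\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
method & exchanges & case $\kd=M$, $\kappa=M^2$\\
\hline
MURANA \citep{con22} & $M+\kappa$ & $M^2$\\
Katyusha \citep{all17} & $M+\sqrt{M\kappa}$ & $M^{3/2}$\\
gradient sliding \citep{kov22} & $M\sqrt{\kd}$ & $M^{3/2}$\\
\citet{kha23}, \citet{lin23} & $M+M^{3/4}\sqrt{\kd}$ & $M^{5/4}$\\
MIRANA & $M+\kd$ & $M$\\
A-MIRANA & $M+\sqrt{M\kd}$ & $M$\\
\hline
\end{tabular}
\caption{Number of exchanges, without logarithmic factors. The fourth row also holds under mean-square similarity.}\label{tab1}
\end{table}

Table~\ref{tab1} compares these bounds with earlier ones. To see that \eqref{eqfs} is nearly optimal, note that $\delta$-smooth convex functions satisfy \eqref{eqsim} with $G=\frac\delta2\|\cdot\|^2$, which reveals nothing about them. For such functions, \citet{woo16} prove the following. If $M\geq2$, $\kd$ exceeds an absolute constant times $M$, and $\epsilon$ is small enough, then every randomized algorithm needs $\Omega\big(M+\sqrt{M\kd}\log(1/\epsilon)\big)$ gradient or proximal queries on some $\mu$-strongly convex instance of large enough dimension. In this regime, only the factor $\log^{3/2}(e\kd)$ in \eqref{eqfs} could be removed.

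By the lower bound of \citet{lin23}, the condition \eqref{eqsim} cannot be relaxed to their mean-square assumptions. The next result, proved in Appendix~\ref{applow}, shows that \eqref{eqsim} alone does not suffice either. It is an analogue, with a bound on every Hessian, of the lower bound of \citet{zho19} under average smoothness.

\begin{proposition}[Convexity of the $F_m$ is needed]\label{proplow}
Let $M\geq2$, $\kd\geq\sqrt M$ and $n\geq0$. There are quadratic functions $F_m$, not necessarily convex, such that $F$ is $\mu$-strongly convex, \eqref{eqsim} holds with $G$ a multiple of $\|\cdot\|^2$, and the following is true for $R=0$. If the query points and the output $x$ of a method lie in the linear span of the gradients received before, then after $n$ exchanges
\begin{equation*}
\|x-x^\star\|^2\geq\frac1{100}\exp\Big(-\frac{38\,n}{M^{3/4}\sqrt{\kd}}\Big)\|x^\star\|^2>0.
\end{equation*}
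\end{proposition}

\section{Particular case: compression and partial participation}

Consider the setting of DIANA-PP \citep{con22}. At every call, $N$ random nodes are active and use independent compressors of gain $\omega$, for $\mathcal{C}$ and for $\mathcal{U}$, and the broadcast is compressed by $\mathcal{R}$. Then $1+\omU=\frac MN(1+\omega)$, and Proposition~\ref{propres} gives $\ores=\omega/N$. Corollary~\ref{cor1} becomes:

\begin{corollary}[Bidirectional compression with partial participation]
With $\tau=\frac MN(1+\omega)+\omR$, accuracy $\epsilon$ is reached in
\begin{equation*}
\tilde{\mathcal{O}}\left(\bigg(\tau+\sqrt{\tau\Big((1+\omR)\kd+\frac\omega N\kappa\Big)}\bigg)\log(1/\epsilon)\right)
\end{equation*}
communication rounds. If $\hat w^0=0$ and $\bh^0=0$, every message is compressed.
\end{corollary}

For DIANA-PP, the factor in front of $\log(1/\epsilon)$ is $\kappa(1+\frac\omega N)(1+\omR)+\frac MN(1+\omega)$. In our bound, partial participation and broadcast compression are paid for with $\kd$. Outside the logarithms, $\kappa$ only appears multiplied by the uplink variance $\omega/N$.

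\section{Conclusion}

A mirror map that averages the curvature between the anchor and the iterate lets variance reduction use convexity and similarity together. It replaces $L$ by $\delta$ in the guarantee of MURANA, apart from the uplink compression term, and determines the complexity of client sampling under \eqref{eqsim} up to logarithmic factors. Three questions remain open:
\begin{enumerate}
\item Can the logarithmic factors be removed?
\item What is the best dependence on $\delta$ and $L$ when $\ores>0$ or $\omR>0$? We claim optimality only in the setting of Section~\ref{secsam}.
\item How cheaply can the steps of the master be computed? They are strongly convex problems, but each gradient of $\phi$ is a one-dimensional integral of $\nabla G$.
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{propkey}}\label{appkey}

Convolving $G$ and all the $F_m$ with the same smooth, compactly supported probability density preserves convexity and \eqref{eqsim}. As the support shrinks, values and gradients converge uniformly on bounded sets, so both sides of \eqref{eqkey} converge. We may thus assume that all these functions are of class $C^2$. Then
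\begin{equation}
0\preceq\nabla^2f\preceq\nabla^2G\quad\text{for }f\in\{A,F\}.\label{eqhess}
\end{equation}
Moreover, $\psi\eqdef A-F=(G-F)-(G-A)$ has its Hessian between $-\delta I$ and $\delta I$, so $\nabla\psi$ is $\delta$-Lipschitz.

Set $u\eqdef x'-x$. We parametrize the triangle with vertices $w,x,x'$ by
\begin{equation*}
x_s\eqdef x+su,\qquad d_s\eqdef x_s-w,\qquad p(s,t)\eqdef w+td_s,\qquad s,t\in[0,1].
\end{equation*}
Let $\chi$ be the integral term in \eqref{eqphi}. Its Hessian at $x_s$ is $\int_{t_0}^{1-t_0}\nabla^2G(p(s,t))\frac{dt}{\varrho(t)}$, so Taylor's formula gives
\begin{equation}
D_\chi(x',x)=\int_0^1(1-s)\int_{t_0}^{1-t_0}\big\langle u,\nabla^2G(p(s,t))u\big\rangle\frac{dt}{\varrho(t)}\,ds.\label{eqchi}
\end{equation}
Also, $D_\phi(x',x)=D_G(x',x)+D_\chi(x',x)+\frac\delta2\|u\|^2$, and the three terms are nonnegative.

\paragraph{The two ends of the segment.} We have $x-p(s,1-t_0)=t_0(x-w)-(1-t_0)su$ and $p(s,t_0)-w=t_0(x-w)+t_0su$. Hence
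\begin{equation*}
\big\|\xi-\big(\nabla\psi(p(s,1-t_0))-\nabla\psi(p(s,t_0))\big)\big\|\leq\delta\big(2t_0\|x-w\|+s\|u\|\big).
\end{equation*}
We take the inner product with $u$ and integrate against the probability density $2(1-s)$ on $[0,1]$. Since $\partial_tp(s,t)=d_s$, this yields
\begin{equation}
|\langle\xi,u\rangle|\leq|I_A|+|I_F|+2\delta t_0\|x-w\|\|u\|+\frac\delta3\|u\|^2,\label{eqends}
\end{equation}
where
\begin{equation*}
I_f\eqdef\int_0^12(1-s)\int_{t_0}^{1-t_0}\big\langle u,\nabla^2f(p(s,t))d_s\big\rangle\,dt\,ds.
\end{equation*}

\paragraph{The middle of the segment.} Let $f\in\{A,F\}$. By \eqref{eqhess} and Young's inequality, with all Hessians taken at $p(s,t)$,
\begin{equation}
|\langle u,\nabla^2f\,d_s\rangle|\leq\eta\varrho(t)\langle d_s,\nabla^2f\,d_s\rangle+\frac{1}{4\eta\varrho(t)}\langle u,\nabla^2G\,u\rangle.\label{eqyoung}
\end{equation}
Integration by parts gives
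\begin{equation*}
\int_0^1\varrho(t)\big\langle d_s,\nabla^2f(p(s,t))d_s\big\rangle\,dt=f(w)+f(x_s)-2f\Big(\frac{w+x_s}{2}\Big).
\end{equation*}
The right-hand side does not change if an affine function is subtracted from $f$, so we may replace $f$ there by the nonnegative function $D_f(\cdot,x)$. It is therefore at most $D_f(w,x)+D_f(x_s,x)$. By convexity of $f$ and of $G-f$, we have $D_f(x_s,x)\leq D_f(x',x)\leq D_G(x',x)$. Integrating \eqref{eqyoung} and using \eqref{eqchi}, we obtain
\begin{equation*}
|I_f|\leq\eta D_f(w,x)+\eta D_G(x',x)+\frac1{2\eta}D_\chi(x',x).
\end{equation*}

\paragraph{Conclusion.} Since $\delta t_0^2=\mu/4$, we have $2\delta t_0\|x-w\|\|u\|\leq\frac{\eta\mu}{4}\|x-w\|^2+\frac\delta\eta\|u\|^2$. After substitution in \eqref{eqends}, the coefficients of $D_G(x',x)$, $D_\chi(x',x)$ and $\frac\delta2\|u\|^2$ are $2\eta$, $\frac1\eta$ and $\frac2\eta+\frac23$. Each is at most $\frac3\eta$. \hfill$\square$

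\section{Proof of Theorem~\ref{theo1}}\label{app1}

It suffices to prove that one epoch, started from a fixed state $(w,\hat w,\bh)$, gives $\Exp{\Psi^+}\leq\frac34\Psi$. All the minimizers in Algorithm~\ref{alg1} exist and are unique, since $R+G=\Phi+(G-F)$ and $\phi$ are strongly convex. The point $x^{k+1}$ is a Lipschitz function of $(x^k,g^k)$, so all iterates are square integrable. We will often use
\begin{equation}
\frac\mu2\|x-x^\star\|^2\leq\Delta(x),\qquad\mu\|x-x'\|^2\leq4\Delta(x)+4\Delta(x').\label{eqqg}
\end{equation}
Our comparison point is $\bar w\eqdef(w+x^\star)/2$.

\paragraph{Step 1: the initial divergence.} Let $a\eqdef\bar h-\nabla F(w)$, so that $\|a\|^2\leq S$. Up to a constant, the function minimized by $c$ is
\begin{equation*}
\Pi(x)\eqdef\Delta(x)+\langle a,x\rangle+D_{G-F}(x,w),
\end{equation*}
and $0\leq D_{G-F}(x,w)\leq\frac\delta2\|x-w\|^2$. Since $\Pi-G$ is convex, optimality of $c$ gives $D_G(x,c)\leq\Pi(x)-\Pi(c)$ for every $x$. By Young's inequality and \eqref{eqqg}, $\langle a,x-c\rangle\leq\frac{S}{\mu}+\Delta(x)+\Delta(c)$. Hence
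\begin{equation*}
D_G(x,c)\leq2\Delta(x)+\frac S\mu+\frac\delta2\|x-w\|^2.
\end{equation*}
For $x=w+t(\bar w-w)$ with $t\in[0,1]$, we have $\Delta(x)\leq\Delta(w)$ and $\frac\delta2\|x-w\|^2\leq\frac{t^2\kd}{4}\Delta(w)$. Thus $D_G(x,c)\leq\big(2+\frac{t^2\kd}{4}\big)\Psi$. Moreover,
\begin{equation*}
\int_{t_0}^{1-t_0}\frac{dt}{\varrho(t)}=\ln\kd,\qquad
\int_{t_0}^{1-t_0}\frac{dt}{t^2\varrho(t)}\leq(2\kd-2)+2\ln\kd\leq4(\kd-1).
\end{equation*}
As $\nabla\phi(x^0)=0$ and $\phi\geq0$, we conclude that
\begin{equation}
D_\phi(\bar w,x^0)\leq\phi(\bar w)\leq\Big(2+\frac\kd4+8(\kd-1)+\frac\kd4\ln\kd+\frac\kd4\Big)\Psi\leq9\kd\ln(e\kd)\Psi.\label{eqinit}
\end{equation}

\paragraph{Step 2: one mirror step.} Let
\begin{equation*}
u^k\eqdef x^{k+1}-x^k,\quad T_k\eqdef D_\phi(x^{k+1},x^k),\quad J_k\eqdef D_F(w,x^k),\quad P_k\eqdef D_\phi(\bar w,x^k).
\end{equation*}
Then $T_k\geq\frac\delta2\|u^k\|^2$ and $T_k\geq D_G(x^{k+1},x^k)\geq D_F(x^{k+1},x^k)$. The optimality condition of line 6 and the three-point identity give
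\begin{equation*}
\langle g^k,x^{k+1}-\bar w\rangle+R(x^{k+1})-R(\bar w)\leq\frac1\gamma(P_k-P_{k+1}-T_k).
\end{equation*}
The tangent of $F$ at $x^k$ is at least $F(x^{k+1})-T_k$ at the point $x^{k+1}$, and at most $\frac12(F(w)-J_k+F(x^\star))$ at the point $\bar w$. Together with $R(\bar w)\leq\frac12(R(w)+R(x^\star))$, this implies
\begin{equation}
\Delta(x^{k+1})+\frac12J_k+\Big(\frac1\gamma-1\Big)T_k\leq\frac12\Delta(w)+\frac{P_k-P_{k+1}}{\gamma}+Z_k,\label{eqstep}
\end{equation}
where $Z_k\eqdef-\langle g^k-\nabla F(x^k),x^{k+1}-\bar w\rangle$. In particular, $\Delta(x^{k+1})$ is integrable. As in \citet{all17}, the term $J_k$ will absorb the noise.

\paragraph{Step 3: the noise.} Let $\mathbb{E}_k$ be the expectation conditional on everything up to and including $\hat x^k$. Let $\pi_m$ be the average of the weights in \eqref{eqres} over the $B$ calls of line 5, and $A\eqdef\sum_m\pi_mF_m$. Then $A$ is a convex combination of the $F_m$, and $\mathbb{E}_k[\pi_m]=1/M$. We have $g^k-\nabla F(x^k)=\xi^k+r^k+e^k$, with
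\begin{align*}
\xi^k&\eqdef\nabla(A-F)(x^k)-\nabla(A-F)(w),\\
r^k&\eqdef g^k-\bar h-\sum_m\pi_m\big(\nabla F_m(\hat x^k)-h_m\big),\\
e^k&\eqdef\nabla A(\hat x^k)-\nabla A(x^k)+\sum_m\Big(\pi_m-\frac1M\Big)\big(\nabla F_m(w)-h_m\big).
\end{align*}
Since $\mathbb{E}_k[\xi^k]=\mathbb{E}_k[r^k]=0$,
\begin{equation}
\Exp{Z_k}=-\Exp{\langle\xi^k,u^k\rangle+\langle r^k,u^k\rangle+\langle e^k,x^{k+1}-\bar w\rangle}.\label{eqZ}
\end{equation}
We bound the three terms in turn, with $\eta\eqdef\frac1{100}$ and $b_k\eqdef L^2\|\hat x^k-x^k\|^2+S$.

First, $\mathbb{E}_k[D_A(w,x^k)]=J_k$, so Proposition~\ref{propkey} gives
\begin{equation}
\Exp{|\langle\xi^k,u^k\rangle|}\leq\Exp{2\eta J_k+\frac{\eta\mu}{4}\|x^k-w\|^2+\frac3\eta T_k}.\label{eqn1}
\end{equation}

Second, $r^k$ is an average of $B$ martingale differences, and $\ores/B\leq\delta/L$. Convexity and smoothness of the $F_m$ give $|\bF(x^k)-\bF(w)|^2\leq2LJ_k$. Hence
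\begin{equation*}
\mathbb{E}_k\big[\|r^k\|^2\big]\leq\frac\delta L|\bF(\hat x^k)-\bh|^2\leq\frac{3\delta}{L}(2LJ_k+b_k).
\end{equation*}
From $|\langle r^k,u^k\rangle|\leq\frac{\eta}{2\delta}\|r^k\|^2+\frac1\eta T_k$ and $L\geq\mu$, we get
\begin{equation}
\Exp{|\langle r^k,u^k\rangle|}\leq\Exp{3\eta J_k+\frac{3\eta}{2\mu}b_k+\frac1\eta T_k}.\label{eqn2}
\end{equation}

Third, $A$ is $L$-smooth, and the sum in $e^k$ is the centered version of $\sum_m\pi_m(\nabla F_m(w)-h_m)$, whose second moment is at most $|\bF(w)-\bh|^2\leq S$ by Jensen's inequality. So $\mathbb{E}_k[\|e^k\|^2]\leq2b_k$. By \eqref{eqqg}, $\frac\mu2\|x^{k+1}-\bar w\|^2\leq2\Delta(x^{k+1})+\frac12\Delta(w)$. Young's inequality then gives
\begin{equation}
\Exp{|\langle e^k,x^{k+1}-\bar w\rangle|}\leq\Exp{\frac{b_k}{\eta\mu}+2\eta\Delta(x^{k+1})}+\frac\eta2\Delta(w).\label{eqn3}
\end{equation}

The total coefficient of $b_k$ in \eqref{eqn2} and \eqref{eqn3} is at most $\frac{2}{\eta\mu}$. By \eqref{eqsend}, $\Exp{b_k}\leq2\beta L^2\,\Exp{\|x^k-w\|^2}+2S$. Since $\beta\kappa^2\leq\eta^2/16$,
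\begin{equation*}
\frac{2}{\eta\mu}\Exp{b_k}\leq\frac{\eta\mu}{4}\Exp{\|x^k-w\|^2}+\frac{4S}{\eta\mu}.
\end{equation*}
Finally, \eqref{eqqg} and $\mu\leq\delta$ give
\begin{equation*}
\mu\|x^k-w\|^2\leq2\mu\|x^{k+1}-w\|^2+2\mu\|u^k\|^2\leq8\Delta(x^{k+1})+8\Delta(w)+4T_k.
\end{equation*}
Inserting these bounds in \eqref{eqZ}--\eqref{eqn3}, we obtain
\begin{equation}
\Exp{Z_k}\leq\Exp{5\eta J_k+6\eta\Delta(x^{k+1})+\Big(\frac4\eta+2\eta\Big)T_k}+\frac{9\eta}2\Delta(w)+\frac{4S}{\eta\mu}.\label{eqnoise}
\end{equation}

\paragraph{Step 4: the new anchor.} We combine \eqref{eqstep} and \eqref{eqnoise}. As $5\eta\leq\frac12$ and $\frac4\eta+2\eta\leq\frac1\gamma-1$, the terms in $J_k$ and $T_k$ can be dropped, which leaves
\begin{equation*}
0.94\,\Exp{\Delta(x^{k+1})}\leq0.545\,\Delta(w)+\frac{400S}{\mu}+\frac{\Exp{P_k-P_{k+1}}}{\gamma}\leq0.545\,\Psi+\frac{\Exp{P_k-P_{k+1}}}{\gamma}.
\end{equation*}
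By \eqref{eqinit} and \eqref{eqpar}, $P_0/(\gamma K)\leq0.045\,\Psi$. Averaging over $k=0,\ldots,K-1$ and using convexity of $\Delta$, we get
\begin{equation}
\Exp{\Delta(w^+)}\leq\frac{0.59}{0.94}\Psi\leq\frac23\Psi.\label{eqanchor}
\end{equation}

\paragraph{Step 5: synchronization.} Let $X\eqdef L^2\,\Exp{\|w^+-w\|^2}+S$. By \eqref{eqqg} and \eqref{eqanchor}, $X/\mu\leq7\kappa^2\Psi$. Using \eqref{eqsend} for $\mathcal{R}$, the triangle inequality, and then \eqref{eqsend} for $\mathcal{U}$, we find
\begin{align*}
L^2\,\Exp{\|\hat w^+-w^+\|^2}&\leq2\beta X,\\
\Exp{|\bF(\hat w^+)-\bh|^2}&\leq3(2\beta X+X)\leq4X,\\
\Exp{|\bh^+-\bF(w^+)|^2}&\leq2(4\beta X+2\beta X)=12\beta X.
\end{align*}
Therefore $\frac{1000}{\mu}\Exp{S^+}\leq98000\,\beta\kappa^2\Psi\leq\frac1{12}\Psi$. Adding \eqref{eqanchor} gives $\Exp{\Psi^+}\leq\frac34\Psi$. \hfill$\square$

\section{Proof of Theorem~\ref{theo2}}\label{app2}

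We condition on the state at outer iteration $j$, drop the index $j$, and mark the next iterates with a plus sign. Note that $\theta\in(0,1]$ and
\begin{equation*}
\nu=\frac{\mu(1+\theta)^2}{\theta^2},\qquad\ell\eqdef\nu-\mu=\frac{\mu(1+2\theta)}{\theta^2}.
\end{equation*}
Let $V\eqdef\Delta(w)+\frac\mu2\|z-x^\star\|^2\leq W$. The function $\Delta_y\eqdef\Delta+\frac\ell2\|\cdot-y\|^2$ is nonnegative and $\nu$-strongly convex. Let $\tilde w$ be its minimizer and $\tilde z\eqdef\tilde w+(\tilde w-w)/\theta$.

\paragraph{The exact step.} We have $g\eqdef\ell(y-\tilde w)\in\partial\Phi(\tilde w)$, and the definition of $y$ gives $\tilde z-z=\theta(\tilde w-\tilde z)-\frac\theta\mu g$. Let $\tilde V\eqdef\Delta(\tilde w)+\frac\mu2\|\tilde z-x^\star\|^2$. By convexity, and then strong convexity of $\Phi$,
\begin{align*}
\tilde V-V&\leq\langle g,\tilde w-w\rangle+\mu\langle\tilde z-z,\tilde z-x^\star\rangle\\
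&=-\theta\langle g,\tilde w-x^\star\rangle+\theta\mu\langle\tilde w-\tilde z,\tilde z-x^\star\rangle\\
&\leq-\theta\Big(\Delta(\tilde w)+\frac\mu2\|\tilde w-x^\star\|^2\Big)+\frac{\theta\mu}{2}\big(\|\tilde w-x^\star\|^2-\|\tilde z-x^\star\|^2\big)=-\theta\tilde V.
\end{align*}
Thus $\tilde V\leq V/(1+\theta)\leq(1-\frac\theta2)W$.

\paragraph{The accuracy of the inner epochs.} We have $\frac\ell2\|w-y\|^2=\frac{\mu}{2(1+2\theta)}\|w-z\|^2\leq2V$, so that
\begin{equation}
\frac\ell2\|\tilde w-y\|^2\leq\Delta_y(\tilde w)\leq\Delta_y(w)\leq3V.\label{eqwarm}
\end{equation}
The Lyapunov function of Theorem~\ref{theo1} for the subproblem is therefore at most $3W$ before the inner epochs. Its value after them is $Y\eqdef\varepsilon+\frac{1000}{\nu}S^+$, where $\varepsilon\eqdef\Delta_y(w^+)-\Delta_y(\tilde w)$. Theorem~\ref{theo1} applies because $\nu\leq\delta$, and yields
\begin{equation*}
\Exp{Y}\leq3(3/4)^nW\leq(\theta/30)^2W.
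\end{equation*}

\paragraph{The inexact step.} By strong convexity of $\Delta_y$,
\begin{equation*}
\frac\mu2\|z^+-\tilde z\|^2=\frac\nu2\|w^+-\tilde w\|^2\leq\varepsilon.
\end{equation*}
With \eqref{eqwarm}, this gives
\begin{align*}
\Delta(w^+)&\leq\Delta(\tilde w)+\varepsilon+\ell\|\tilde w-y\|\|w^+-\tilde w\|\leq\Delta(\tilde w)+\varepsilon+2\sqrt{3V\varepsilon},\\
\frac\mu2\|z^+-x^\star\|^2&\leq\frac\mu2\|\tilde z-x^\star\|^2+\varepsilon+2\sqrt{V\varepsilon}.
\end{align*}
Hence $W^+\leq\tilde V+2Y+6\sqrt{WY}$. By Jensen's inequality,
\begin{equation*}
\Exp{W^+}\leq\Big(1-\frac\theta2+\frac{\theta^2}{450}+\frac\theta5\Big)W\leq\Big(1-\frac\theta4\Big)W.
\end{equation*}
The theorem follows by induction on $j$. \hfill$\square$

\section{Proof of Proposition~\ref{proplow}}\label{applow}

Let $b\eqdef M-1$. Let $\mathcal{W}$ be the set of finite words over $\{1,\ldots,M\}$ with no two equal consecutive letters, including the empty word $\varnothing$. We first work in $\ell^2(\mathcal{W})$. Consider the involution of $\mathcal{W}$ that deletes the last letter of a word if it is $m$, and appends $m$ otherwise. It induces a self-adjoint operator $Q_m$ of norm 1. The sum $\sum_mQ_m$ is the adjacency operator of the $M$-regular tree, whose norm is $2\sqrt b$ \citep{kes59}. Set
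\begin{equation*}
\sigma\eqdef\mu+\frac{\delta\sqrt b}{M},\qquad F_m(x)\eqdef\frac\sigma2\|x\|^2-\frac\delta4\langle x,Q_mx\rangle-x_\varnothing,\qquad G(x)\eqdef\Big(\frac\sigma2+\frac\delta4\Big)\|x\|^2.
\end{equation*}
Then $F$ is $\mu$-strongly convex. The Hessian of $G-F_m$ is $\frac\delta2(I+Q_m)$, so \eqref{eqsim} holds.

\paragraph{The solution.} Define $\alpha>0$ by $2\cosh\alpha-2=2M/(\kd\sqrt b)$. Then $\alpha^2\leq3\sqrt M/\kd\leq3$. Consider the vector equal to $(e^{-\alpha}/\sqrt b)^i$ on the words of length $i$. It is square summable, since there are $Mb^{i-1}$ such words for $i\geq1$. By the choice of $\alpha$, the Hessian of $F$ maps it to a vector supported on $\varnothing$, which is nonzero because the Hessian is invertible. So $x^\star$ is a nonzero multiple of this vector. In particular, for every $j\geq1$, the words of length at least $j$ carry at least a fraction $e^{-2\alpha j}$ of $\|x^\star\|^2$.

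\paragraph{The reachable words.} Suppose that the nodes $m_1,\ldots,m_n$ have been queried, in this order. By induction, every gradient received is supported on words that are subsequences of $m_1\cdots m_n$. Let $j\eqdef\lfloor2en/b\rfloor+1$. For $i\geq j$, the number of subsequences of length $i$ is at most $\binom ni\leq(en/i)^i\leq(b/2)^i$, which is at most half the number of words of length $i$. As $x^\star$ is constant on these words, the output satisfies
\begin{equation*}
\|x-x^\star\|^2\geq\frac12e^{-2\alpha j}\|x^\star\|^2\geq\frac12e^{-2\sqrt3}\exp\Big(-\frac{8e\sqrt3\,n}{M^{3/4}\sqrt{\kd}}\Big)\|x^\star\|^2,
\end{equation*}
where we used $b\geq M/2$. We have $\frac12e^{-2\sqrt3}>\frac1{100}$ and $8e\sqrt3<38$.

\paragraph{Finite dimension.} We now restrict all functions to the vectors supported on words of length at most $I$. This preserves strong convexity, \eqref{eqsim} and the bound on the supports. By strong convexity, the restricted minimizer converges to $x^\star$ as $I\to\infty$. The claim therefore holds for $I$ large enough. \hfill$\square$

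\end{document}
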